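\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}

\begin{document}

\begin{flushleft}
{\Large\textbf{Sharp thresholds for averting the tragedy of the commons in a collective-risk game with coevolving risk and cost}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In a collective-risk game, cooperation changes both the risk of failure and the cost of contributing, and both act back on cooperation. Wang {\it et al.} recently modeled this three-way coupling and determined the local stability of its equilibria. We study the global dynamics of their model for groups of size $N$ and collective thresholds $1<M<N$. Let $\mu_1$ and $\mu_2$ be the rates at which defection raises and cooperation lowers the risk, let $\beta<\alpha$ be the bounds on the cost, and put $\rho=(N-M)\mu_1/((M-1)\mu_2)$. If $\rho>1$, every trajectory converges to an equilibrium, and for nondegenerate parameters explicit inequalities decide whether the tragedy of the commons is avoidable. If $\rho\le\beta/\alpha$, almost every trajectory ends in the tragedy, whatever the endowment at stake and the speed of the feedbacks. If $\beta/\alpha<\rho<1$, the tragedy is the only stable equilibrium, and every fixed cost leads to collapse from almost every initial state. Yet for each such $\rho$ there are endowments and feedback rates for which the coevolving cost sustains cooperation forever, periodically or chaotically, from a set of initial states of positive volume. Both thresholds are therefore sharp.

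\section*{Author summary}
Models of cooperation under a shared threat are often judged by their stable equilibria. For a model in which cooperation, risk, and cost evolve together, we show how far this test can be trusted. When a sufficiently low level of cooperation holds the risk in check, the population always settles down and the test is correct. When the risk is much harder to control, collapse is almost certain, and higher stakes do not prevent it. Between these cases the test can fail. There, for suitable stakes and feedback rates, cooperation survives in endless waves, although freezing its cost at any value, even the lowest, would destroy it. We give exact formulas for the two boundaries.

\section*{Introduction}
Many societies face losses that can be prevented only if enough people contribute. The collective-risk dilemma describes this situation, and both experiment and theory show that a high risk of loss encourages contribution~\cite{milinski,santos}. Contributions also change the conditions under which later decisions are made. Feedback-evolving games account for this by letting payoffs depend on an environment that responds to behavior~\cite{weitz,tilman}.

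For the collective-risk dilemma, Liu {\it et al.}~\cite{liu} coupled cooperation to risk, and Hua {\it et al.}~\cite{hua} coupled it to cost. Wang {\it et al.}~\cite{wang} joined all three variables. They showed that the state of full defection, maximal risk, and maximal cost is always locally stable, and they found conditions under which cooperative equilibria are stable as well. The question behind these studies is when a population can escape the tragedy. Local stability gives only a sufficient condition, because a three-dimensional flow can have attractors that no list of equilibria reveals.

Related work shows that this possibility is real. Limit cycles occur in games with environmental feedback~\cite{gong}, including a recent three-variable model of regulation~\cite{liu26}. Strange attractors occur in three-dimensional polymatrix replicators~\cite{peixe}, and chaos can prevent the tragedy in discrete time~\cite{mondal}. For another recent extension of the collective-risk game, basins of attraction were explored numerically~\cite{li}. To our knowledge, no global result is available for the model of Wang {\it et al.}

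Here we show that one dimensionless index divides that model into three regimes. In the first, a Lyapunov argument proves convergence of every trajectory. In the second, the flow expands a weighted volume, which forces almost every trajectory to collapse. In the remaining regime there is no stable cooperative equilibrium, but at every value of the index we construct parameters with periodic or chaotic cooperation. Together these results give a necessary and sufficient condition for the tragedy to be avoidable for some endowment and some feedback speeds. None of the proofs uses numerical computation.

\section*{Materials and methods}
We use the model of Wang {\it et al.}~\cite{wang}. Groups of $N$ players are drawn from an infinite population with a fraction $x$ of cooperators. Everyone holds an endowment $b$, and cooperators pay $c$. If a group has fewer than $M$ cooperators, each member loses $b$ with probability $r$. Throughout we assume $1<M<N$ and write
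\[
p=M-1,\qquad q=N-M,\qquad n=N-1,\qquad g(x)=b\binom{n}{p}x^p(1-x)^q .
\]
The dynamics are
\begin{equation}\label{model}
\begin{cases}
\dot x=x(1-x)\,[\,g(x)r-c\,],\\
\dot r=r(1-r)\,[\,\mu_1(1-x)-\mu_2x\,],\\
\dot c=(\alpha-c)(c-\beta)\,\Psi(x,r),
\end{cases}
\qquad \Psi=\theta_1(1-x)-\theta_2x+\theta_3r-\theta_4(1-r).
\end{equation}
All parameters are positive and $\beta<\alpha$. Trajectories start in $\Omega=(0,1)^2\times(\beta,\alpha)$. A trajectory \emph{collapses} if it converges to the tragedy $(0,1,\alpha)$, and \emph{survives} otherwise. The tragedy is \emph{avoidable} if the surviving initial states have positive Lebesgue measure.

Put $\mu=\mu_1+\mu_2$. The risk is stationary at the cooperation level $x^*=\mu_1/\mu$. A player is most likely to be pivotal at $x_m=p/n$, where $g$ takes its maximum $G$. Our index is the odds ratio of these two levels:
\begin{equation}\label{rho}
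\rho=\frac{x^*/(1-x^*)}{x_m/(1-x_m)}=\frac{(N-M)\mu_1}{(M-1)\mu_2}.
\end{equation}
The relative update speeds considered in~\cite{wang} can be absorbed into the $\mu_i$ and $\theta_i$ without changing $\rho$, so they are covered as well.

Besides textbook facts about differential equations, we use two published results.

\medskip\noindent
\textbf{Invariance principle}~\cite[Proposition 6.4]{benaim}. Let $\omega$ be the limit set of a precompact forward orbit of a flow, $\omega_0\subset\omega$ a compact invariant set, and $V:\omega\to\mathbb R$ continuous. Suppose that $V$ takes finitely many values on $\omega_0$ and strictly decreases along all other orbits in $\omega$. Then $\omega=\omega_0$.

\medskip\noindent
\textbf{Berger's theorem}~\cite[Theorem 0.1]{berger}, which extends the results of~\cite{bc,mv}. If a family of planar maps is sufficiently $C^2$-close to $(S,T)\mapsto(S^2+a,0)$ for $(S,T,a)\in[-3,3]^3$, then it has a physical SRB measure for a set of $a$ of positive Lebesgue measure. Such a measure is ergodic, has a positive Lyapunov exponent, and describes the time averages of a set of initial points of positive Lebesgue measure.

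\section*{Results}
Table~\ref{tab} summarizes the three regimes. Complete proofs are given in the Supporting information.

\begin{table}[ht]
\centering
\caption{Global dynamics of system~\eqref{model} for $1<M<N$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\hline
\textbf{Index} & \textbf{Other parameters} & \textbf{Outcome}\\
\hline
$\rho>1$ & arbitrary & every trajectory converges to an equilibrium\\
$\beta/\alpha<\rho<1$ & suitably chosen & periodic or chaotic cooperation persists\\
$\rho\le\beta/\alpha$ & arbitrary & almost every trajectory collapses\\
\hline
\end{tabular}
\end{table}

We begin with $\rho>1$. For $c\in\{\beta,\alpha\}$ with $c<G$, let $x_1(c)<x_2(c)$ be the roots of $g(x)=c$, and define
\[
E_c=\bigl(\min\{x^*,x_2(c)\},\ \min\{1,c/g(x^*)\},\ c\bigr).
\]
In the terminology of~\cite{wang}, this is a surface or an edge equilibrium. We call the parameters \emph{nondegenerate} if $G\notin\{\beta,\alpha\}$ and if $x_2(c)\ne x^*$ and $\Psi(E_c)\neq0$ whenever $E_c$ is defined.

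\begin{theorem}[Convergence]\label{thm1}
If $\rho>1$, every trajectory of~\eqref{model} converges to an equilibrium. For nondegenerate parameters, almost every trajectory converges to the tragedy, to $E_\beta$, or to $E_\alpha$, and the tragedy is avoidable if and only if
\[
G>\alpha,\qquad\text{or}\qquad G>\beta\ \text{ and }\ \Psi(E_\beta)<0 .
\]
\end{theorem}

All multistable examples in Figs~2 and~3 of~\cite{wang} have $\rho>1$, so they contain no further attractors. At the other extreme, neither high stakes nor a generic favorable start can help.

\begin{theorem}[Collapse]\label{thm2}
If $\rho\le\beta/\alpha$, almost every trajectory of~\eqref{model} collapses. This remains true if $\Psi$ is replaced by any $C^1$ function of $(x,r)\in[0,1]^2$ with $\Psi(0,1)>0$.
\end{theorem}

Between these regimes, the three-way coupling produces outcomes that neither the equilibria nor the fixed-cost model predict.

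\begin{theorem}[Rescue by a coevolving cost]\label{thm3}
Fix $N$, $M$, $\alpha$, $\beta$, and any $\rho\in(\beta/\alpha,1)$.
\begin{enumerate}
\item[(i)] For all parameters with this index, every equilibrium other than the tragedy is linearly unstable. If the cost is frozen at any positive value, almost every trajectory of the resulting $(x,r)$ system tends to $(0,1)$.
\item[(ii)] There are $b,\theta_1,\theta_2,\theta_4$, and rates $\mu_1,\mu_2$ with this index, for which the following hold. For an interval of values of $\theta_3$, system~\eqref{model} has a hyperbolic attracting periodic orbit in $\Omega$. For a set of values of $\theta_3$ of positive Lebesgue measure, it has a physical invariant measure with compact support in $\Omega$ and a positive Lyapunov exponent. In both cases the tragedy is avoidable.
\end{enumerate}
\end{theorem}

The periodic orbit persists under small changes of all parameters, and under $C^1$-small nonlinear changes of the feedbacks. On any trajectory that stays in a compact subset of $\Omega$, the log-odds of the risk are bounded, so the time average of $x$ is exactly $x^*$.

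The construction shows where $\beta/\alpha$ comes from. In one phase of the cycle, cooperators are rare, the cost is near $\beta$, and the logarithm of the risk rises by a large amount $L$. In the other, nearly everyone cooperates, the cost is near $\alpha$, and the risk falls back. Over the two phases, volume is multiplied by about
\[
\exp\bigl[L\,(p\beta/\mu_1-q\alpha/\mu_2)\bigr].
\]
This is a contraction exactly when $\rho>\beta/\alpha$. The proof of Theorem~\ref{thm2} shows that no other timing of the cost gives a contraction at smaller $\rho$.

\begin{corollary}
Fix $N$, $M$, $\alpha$, $\beta$, and the ratio $\mu_1/\mu_2$. The tragedy is avoidable for some choice of $b$, $\mu$, and $\theta_1,\dots,\theta_4$ if and only if
\[
\alpha\,(N-M)\,\mu_1>\beta\,(M-1)\,\mu_2 .
\]
\end{corollary}

\section*{Discussion}
Our results place two ceilings on the collective threshold. Wang {\it et al.}~\cite{wang} observed that raising $M$ increases cooperation at the stable edge equilibria. Equation~\eqref{rho} shows that $\rho=1$ and $\rho=\beta/\alpha$ correspond to
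\[
M_1=1+\frac{(N-1)\mu_1}{\mu_1+\mu_2}
\qquad\text{and}\qquad
M_2=1+\frac{(N-1)\alpha\mu_1}{\alpha\mu_1+\beta\mu_2}.
\]
Above $M_1$ no cooperative equilibrium is stable, and from $M_2$ onward almost every trajectory collapses. In the latter case a temporary subsidy only moves the population to a new initial state. A lasting remedy must change $\rho$ or the range of the cost.

Between the ceilings, a moving cost can succeed although every fixed cost fails. This resembles Parrondo's paradox~\cite{harmer}, with the alternation produced by the population itself. It is notable that the rescue comes from a feedback that looks like a vicious circle, since defection and risk both make cooperation more expensive. The oscillations also differ from those reported for the fixed-cost model~\cite{liu}. With linear risk feedback and a fixed cost, Eq.~\eqref{Hc} below shows that closed orbits exist only at $\rho=1$, where they are level curves of a conserved quantity and cannot attract.

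Several limitations remain. The parameters in Theorem~\ref{thm3}(ii) come from a singular limit with a large endowment and a fast cost feedback, and we do not estimate the size of the parameter sets or of the basins. We do not decide avoidability for a prescribed parameter set in the middle regime, and we treat $\rho=1$ only as far as the Corollary requires. Finally, the constructed orbits pass close to $x=0$ and $x=1$, so their fate in finite populations is a separate question.

\section*{Supporting information}
This section contains the proofs. Parts A--C cover convergence and collapse, Parts D--F construct the oscillations, and Part G proves the Corollary.

\subsection*{A. Coordinates and bounds}
Let $\sigma(s)=1/(1+e^{-s})$, and write $x=\sigma(u)$, $r=\sigma(v)$, and $c=C(w):=\beta+(\alpha-\beta)\sigma(w)$. On $\Omega$, system~\eqref{model} becomes
\begin{equation}\label{logit}
\dot u=gr-c,\qquad \dot v=\mu(x^*-x),\qquad \dot w=(\alpha-\beta)\Psi .
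\end{equation}
The right-hand side is bounded, and
\begin{equation}\label{logg}
\frac{d\log g}{du}=p(1-x)-qx=n(x_m-x).
\end{equation}

\begin{lemma}\label{bounds}
Let $\Psi$ be $C^1$ with $\Psi(0,1)>0$. On surviving trajectories that start in a given compact subset of $\Omega$, $u$ is uniformly bounded and $v$ is uniformly bounded below for $t\ge0$.
\end{lemma}

\begin{proof}
Choose $u_0>0$ with $g\le\beta/2$ for $|u|\ge u_0$. In that region $\dot u\le-\beta/2$, so $u\le\max\{u(0),u_0\}$. If $u\le-u_0$ at some time, then $x\to0$, hence $r\to1$, hence $c\to\alpha$. Thus $u$ is bounded on surviving trajectories. We also have $\dot u\le-\beta/2$ while $r\le\min\{1/2,\beta/(2G)\}$, so each such episode has bounded duration. Since $|\dot v|\le\mu$, this bounds $v$ below.
\end{proof}

\subsection*{B. Proof of Theorem~\ref{thm1}}
\textbf{Two Lyapunov functions.} Let $\sigma(u^*)=x^*$, and let
\[
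K(u)=\int_{u^*}^u(\sigma(s)-x^*)\,ds\ge0
\]
be the relative entropy familiar from replicator dynamics~\cite{hs}. Put $\gamma(K)=g(x^*)e^{-nK}$ and $J=(x-x^*)(g-\gamma(K))$. By~\eqref{logg},
\[
g=\gamma(K)\,e^{-n(x^*-x_m)(u-u^*)} .
\]
Hence, for $x\ne x^*$, \emph{$J$ has the sign of $1-\rho$}. Moreover,
\begin{equation}\label{Kdot}
\dot K=(x-x^*)(gr-c)=rJ+\frac{c-\gamma(K)r}{\mu}\,\dot v .
\end{equation}
For a constant cost $c$, differentiation gives
\begin{equation}\label{Hc}
H_c=e^{nK-ncv/\mu}-\frac{n\,g(x^*)}{\mu}\int_v^\infty e^{-ncs/\mu}\sigma(s)\,ds,
\qquad \dot H_c=n\,rJ\,e^{nK-ncv/\mu}.
\end{equation}
For $0<x<1$, the function $H_c$ extends continuously by $0$ to $r=1$.

For a moving cost, define $r^*\in\mathbb R$ by $\Psi(x^*,r^*)=0$. Put $k=(\alpha-\beta)(\theta_1+\theta_2)/\mu$ and $\kappa=(\alpha-\beta)(\theta_3+\theta_4)$. Then
\[
z=w-kv\qquad\text{satisfies}\qquad \dot z=\kappa(r-r^*).
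\]
The function $z$ extends continuously, with values in $[-\infty,\infty]$, to the invariant set $\Omega'=(0,1)^2\times[\beta,\alpha]$.

Suppose $r^*=\sigma(v^*)\in(0,1)$. Extend $\gamma$ to a bounded $C^1$ function on $\mathbb R$ with bounded derivative. Define $\Phi(K,v,z)=\chi(v^*)$, where
\[
\mu\,\frac{d\chi}{ds}=C(z+ks)-\gamma(\chi)\sigma(s),\qquad \chi(v)=K .
\]
The solution exists for all $s$, and $\Phi$ is continuous up to $z=\pm\infty$. The variational equation shows that $\Phi_K>0$ and that $\Phi_z$ has the sign of $v^*-v$. Since $\Phi$ is constant along solutions of this scalar equation, $\mu\Phi_v=-\Phi_K\,(c-\gamma(K)r)$. By~\eqref{Kdot}, the continuous function $H=\Phi(K(u),v,z)$ on $\Omega'$ therefore satisfies
\begin{equation}\label{Hdot}
\dot H=\Phi_K\,rJ+\kappa\,\Phi_z\,(r-r^*).
\end{equation}
The last term is never positive, and it is absent on the faces $c=\beta$ and $c=\alpha$. For $\rho>1$ we obtain $\dot H\le0$, with strict inequality when $x\neq x^*$.

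\medskip\noindent
\textbf{Convergence.} Let $\rho>1$, and let $\omega$ be the limit set of a surviving trajectory in the closed cube. It is compact, connected, and invariant. By Lemma~\ref{bounds} it lies in $\{0<x<1,\ r>0\}$.

\emph{Case 1: $\omega$ meets $\Omega'$.} The set $\omega\cap\Omega'$ is open in $\omega$, and $\Omega'$ contains at most three equilibria. By connectedness, it suffices to show that $\omega\cap\Omega'$ consists of equilibria.

If $r^*\in(0,1)$, then $H$ is monotone along the trajectory and hence constant on $\omega\cap\Omega'$. By~\eqref{Hdot}, orbits in this set have $x\equiv x^*$. Then $r$ and $c=g(x^*)r$ are constant too.

If $r^*\notin(0,1)$, then $z$ is strictly monotone along all trajectories in $\Omega$. It is therefore constant, and infinite, on $\omega\cap\Omega'$. So this set lies in one face $c=c_0\in\{\beta,\alpha\}$. Apply the invariance principle with $V=H_{c_0}$, taking for $\omega_0$ the points of $\omega$ that are equilibria or have $r=1$. It gives $\omega=\omega_0$, as required.

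\emph{Case 2: $r\to1$.} We first show that $c$ converges. Write $\Psi(x,1)=(\theta_1+\theta_2)(R_x-x)$, where $R_x>0$. If $R_x\ge1$, then $c\to\alpha$, because $x$ stays away from $1$. Otherwise put $R_c=g(R_x)$.

Suppose that a point of $\omega$ has $x>R_x$ and $c<R_c$. Choose $x_0\in(R_x,x)$ and $c_0$ with $c<c_0<g(x_0)$. At late times, $\dot w$ is negative and bounded away from zero in the region $\{x\ge x_0,\ c\le c_0\}$, and $\dot u>0$ on its side $x=x_0$. The trajectory enters this region at arbitrarily late times, so it remains there and $c\to\beta$. Symmetrically, a point of $\omega$ with $x<R_x$ and $c>R_c$ forces $c\to\alpha$.

In the remaining case $(x-R_x)(c-R_c)\ge0$ on $\omega$, so $V=(c-R_c)^2$ is nonincreasing there. It decreases strictly, except on $c\in\{\beta,\alpha\}$ and at the equilibrium $(R_x,1,R_c)$. By the invariance principle $c$ takes finitely many values on $\omega$, hence only one.

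Now $\dot u=g(x)-c_\infty+o(1)$, where $c_\infty=\lim c$. Every level of $x$ with $g(x)\ne c_\infty$ can eventually be crossed in only one direction. At most two levels are excluded, so $x$ converges.

\medskip\noindent
\textbf{The criterion.} We recall the linearizations, which are due to Wang {\it et al.}~\cite{wang}. At the interior equilibrium the Jacobian has positive determinant. At $(R_x,1,R_c)$ with $\beta<R_c<\alpha$, its $(x,c)$ block has negative determinant. Both points therefore have a positive eigenvalue. The other possible limits of surviving trajectories lie in a face $c\in\{\beta,\alpha\}$, within which:
\begin{itemize}
\item $(x_i(c),1)$ has eigenvalues $x_i(1-x_i)g'(x_i)$ and $\mu(x_i-x^*)$;
\item $(x^*,c/g(x^*))$, present when $c<g(x^*)$, has positive determinant and a trace with the sign of $g'(x^*)$.
\end{itemize}
For $\rho>1$ and nondegenerate parameters, $E_c$ is thus a sink within its face, and each of the other points has a positive eigenvalue. The transverse eigenvalue is $(\alpha-\beta)\Psi$ at $E_\beta$ and $-(\alpha-\beta)\Psi$ at $E_\alpha$.

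By the center-stable manifold theorem, an equilibrium with a positive eigenvalue attracts only a null set. Hence the tragedy is avoidable exactly when $G>\beta$ and $\Psi(E_\beta)<0$, or $G>\alpha$ and $\Psi(E_\alpha)>0$. If $G>\alpha$, then $E_\alpha$ has no more cooperation and no less risk than $E_\beta$. So $\Psi(E_\alpha)\ge\Psi(E_\beta)$, and one of the two alternatives holds. \qed

\subsection*{C. Proofs of Theorem~\ref{thm2} and Theorem~\ref{thm3}(i)}
We use a density in the spirit of Dulac's criterion and of Rantzer's theorem~\cite{rantzer}. Let $\mathbf f$ be the vector field~\eqref{logit}, and put $m=e^{-p\beta v/\mu_1}/g$. Since $\dot v$ does not depend on $v$ and $\dot w$ does not depend on $w$, Eq.~\eqref{logg} gives
\begin{equation}\label{div}
\frac{\operatorname{div}(m\mathbf f)}{m}
=c\,[\,p(1-x)-qx\,]-\frac{p\beta}{\mu_1}\dot v
=p(1-x)(c-\beta)+qx\Bigl(\frac\beta\rho-c\Bigr).
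\end{equation}
If $\rho\le\beta/\alpha$, this is at least $(\alpha-\beta)\min\{p(1-x),qx\}$.

Let $\mathcal S$ be the set of surviving initial states in a compact subset of $\Omega$, and let $\mathcal S_t$ be its image at time $t$. By Lemma~\ref{bounds}, the expression~\eqref{div} is at least some $\eta>0$ on all $\mathcal S_t$. Liouville's formula gives
\[
\int_{\mathcal S_t}m\,du\,dv\,dw\ \ge\ e^{\eta t}\int_{\mathcal S}m\,du\,dv\,dw .
\]
On $\mathcal S_t$, however, $u$ is bounded, $v$ is bounded below, and $|w|=O(1+t)$. The left side is therefore $O(1+t)$, so $\mathcal S$ is null. This proves Theorem~\ref{thm2}.

For a frozen cost $c$, repeat the argument in the $(u,v)$ plane with $\beta$ replaced by $c$. Expression~\eqref{div} becomes $qxc(1/\rho-1)$, which is positive for $\rho<1$. Finally, $\rho<1$ gives $g'(x^*)>0$ and $x_2(c)\ge x_m>x^*$, also when $x_2(c)$ is a double root. So all equilibria listed in Part B are linearly unstable. Equilibria with $x=1$ are unstable in $x$, those with $x=r=0$ are unstable in $r$, and $(0,1,\beta)$ is unstable in $c$. This proves Theorem~\ref{thm3}(i). \qed

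\subsection*{D. A switching limit and a saddle connection}
Fix $\rho\in(\beta/\alpha,1)$ and write
\[
\mu_1=pA,\qquad \mu_2=qB,\qquad B=A/\rho .
\]
Then $x^*<x_m$, and $x^*$ does not depend on $A$. We keep $A$ in a small interval around $\beta$ on which $A<B<\alpha$ and $\mu>n\beta$. For $\varepsilon,\lambda>0$, choose
\begin{equation}\label{params}
b\binom np=\frac1\varepsilon,\qquad
(\alpha-\beta)(\theta_1,\theta_2,\theta_3,\theta_4)=\frac1\varepsilon\Bigl(\frac12,\ \frac{\mu_2}{2\mu_1},\ \frac\lambda\varepsilon,\ 1\Bigr).
\end{equation}
In Parts D--F we shift $v$ and rescale $w$, so that $r=\sigma(v+\log\varepsilon)$ and $c=C(w/\varepsilon)$. With $g_0=x^p(1-x)^q$ and $h=g_0e^v$, system~\eqref{logit} reads
\begin{equation}\label{smooth}
\dot u=\frac{h}{1+\varepsilon e^v}-C(w/\varepsilon),\qquad
\dot v=\mu(x^*-x),\qquad
\dot w=\frac{(\lambda+\varepsilon)e^v}{1+\varepsilon e^v}-1+\frac{\dot v}{2\mu_1}.
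\end{equation}
We first study its limit as $\varepsilon\to0$:
\begin{equation}\label{switch}
\dot u=h-c,\qquad \dot v=\mu(x^*-x),\qquad \dot w=\lambda e^v-1+\frac{\dot v}{2\mu_1},\qquad
c=\begin{cases}\beta,&w<0,\\ \alpha,&w>0.\end{cases}
\end{equation}
Since $\dot v\le\mu_1$,
\begin{equation}\label{wdown}
\dot w<0\quad\text{whenever}\quad \lambda e^v<1/2 .
\end{equation}
At constant cost $c$, the first two equations form a planar system $\mathcal P_c$. In the variables $(x,h)$ it is polynomial:
\[
\dot x=x(1-x)(h-c),\qquad \dot h=h\,[\,p(1-x)(h-c+A)-qx(h-c+B)\,].
\]
The system $\mathcal P_\alpha$ has a saddle $O_\alpha=(1,\alpha-B)$, with an unstable branch $\Gamma$ in $x<1$. For $A<\beta$, the system $\mathcal P_\beta$ has a saddle $O_\beta=(0,\beta-A)$, with a stable branch in $x>0$. A \emph{crossing} means an intersection with the line $x=x^*$. All crossings of nonstationary orbits are transversal.

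\begin{lemma}\label{connect}
The branch $\Gamma$ has exactly one crossing, at a point $P(A)$. There are $A_\infty<\beta$ and $A_j\to A_\infty$ such that the forward $\mathcal P_\beta$-orbit of $P(A)$ converges to $O_\beta$ for $A=A_\infty$, and has strictly more crossings for $A=A_j$ than for $A=A_\infty$.
\end{lemma}

\begin{proof}
\emph{Step 1: the point $P(A)$.} On the line $h=\alpha-B$ we have $\dot h=hp(1-x)(A-B)<0$, and the unstable eigenvector of $O_\alpha$ points below this line. So $\dot u<-B$ along $\Gamma$. Hence $P(A)$ exists, is unique, and is continuous in $A$. Along $\Gamma$,
\[
\frac{d\log h}{du}=n(x_m-x)+\frac{\mu(x-x^*)}{\alpha-h}.
\]
For $x>x^*$ the right side increases with $A$, while the value $h=\alpha-B$ at $u=+\infty$ decreases with $A$. By comparison, $h(P(A))$ is strictly decreasing. Thus $P(A)$ equals the equilibrium $(x^*,\beta)$ of $\mathcal P_\beta$ for at most one $A$. Fix an interval $(A',\beta)$ on which it does not.

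\emph{Step 2: orbits of $\mathcal P_\beta$ for $A\le\beta$.} Put $\tau=n\beta/\mu<1$. The computation in~\eqref{Hc}, with $g_0$ and $e^v$ in place of $g$ and $r$, shows that
\[
\widetilde H=e^{nK-\tau v}+\frac{n\,g_0(x^*)}{\mu(1-\tau)}\,e^{(1-\tau)v}
\]
has positive derivative when $x\ne x^*$. This function is proper on the $(u,v)$ plane and has its minimum at the equilibrium. By LaSalle's principle, $\widetilde H\to\infty$ on every nonstationary orbit.

Consider such an orbit with finitely many crossings. It cannot remain in $x>x^*$. Indeed, $v$ would decrease and $u$ would stay bounded, so $\widetilde H\to\infty$ would give $v\to-\infty$ and $\dot u\to-\beta$, a contradiction. So eventually $x<x^*$. Then $h\le\beta$, since otherwise $h$ and $u$ would increase until the next crossing. It follows that $u$ is nonincreasing, $v$ grows at least linearly, and $x=O(e^{-v/p})$ is integrable in time. Moreover,
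\[
(\log h)^{\displaystyle\cdot}=p(h-\beta+A)+O(x).
\]
For $A=\beta$ this bounds $h$ away from zero and then forces $h\to\infty$, which is impossible. So at $A=\beta$ every nonstationary orbit has infinitely many crossings. For $A<\beta$, the orbit either converges to $O_\beta$ or enters
\[
\mathcal T=\{x<x^*,\ h<\beta-A\},
\]
which is open and forward invariant. Infinitely many crossings are impossible for $A<\beta$. At the downward crossings $K=0$ and $h<\beta$, so $\widetilde H\to\infty$ would force $h\to0$ along them, and the orbit would enter $\mathcal T$.

\emph{Step 3: the connection.} For $A\in(A',\beta)$, let $\mathcal N(A)<\infty$ count the crossings at positive times of the $\mathcal P_\beta$-orbit of $P(A)$. All these orbits meet a fixed large circle in the $(u,v)$ plane. At $A=\beta$, every orbit from that circle has infinitely many crossings. Compactness and transversality give $\mathcal N(A)\to\infty$ as $A\uparrow\beta$. So $\mathcal N$ fails to be locally constant at some $A_\infty$. It is lower semicontinuous, so there are $A_j\to A_\infty$ with $\mathcal N(A_j)>\mathcal N(A_\infty)$. Entry into $\mathcal T$ would make $\mathcal N$ locally constant. Hence the orbit for $A_\infty$ converges to $O_\beta$.
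\end{proof}

\subsection*{E. The excursion between the saddles}
From now on $A$ is close to $A_\infty$. An orbit that narrowly misses $O_\beta$ reaches large $v$, and then $x$ jumps almost to $1$. The following coordinate makes this jump regular:
\[
Y=e^{-v}F(u),\qquad F(u)=\int_0^u\frac{ds}{g_0(\sigma(s))},\qquad\text{so that}\qquad \dot Y=1-\frac ch-\dot v\,Y .
\]
Here $1/h=e^{-v}F'=YF'/F$. The function $F'=e^{-pu}(1+e^u)^n$ is a finite sum of exponentials with extreme terms $e^{-pu}$ and $e^{qu}$. Hence, for some $\eta>0$, the quantities $x$ and $F'/F+p$ are $O(|F|^{-\eta})$ as $u\to-\infty$, and $1-x$ and $F'/F-q$ are $O(|F|^{-\eta})$ as $u\to+\infty$. The same bounds hold for all their $u$-derivatives. In the coordinates $(Y,v)$, both $\partial_v$ and $Y\partial_Y$ act on functions of $u$ as $(F/F')\partial_u$, and $F/F'$ is bounded together with its derivatives.

Consequently, as $v\to\infty$, the vector field tends to
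\begin{equation}\label{linear}
(\dot Y,\dot v)=
\begin{cases}
\bigl(1+p(c-A)Y,\ \mu_1\bigr),&Y<0,\\
\bigl(1-q(c-B)Y,\ -\mu_2\bigr),&Y>0,
\end{cases}
\end{equation}
in the following sense.
\begin{enumerate}
\item[(E1)] On compact sets of $Y\ne0$, the error and all its derivatives are $O(e^{-\eta v})$.
\item[(E2)] For bounded $Y$, the error and all its $v$-derivatives are bounded, and $\dot Y=1+O(|Y|+e^{-v})$.
\end{enumerate}
For $c\in\{\beta,\alpha\}$, put
\[
Y_c=-\frac1{p(c-A)},\quad \Lambda_c=\frac cA-1,\qquad Y_+=\frac1{q(\alpha-B)},\quad \Lambda_+=\frac\alpha B-1 .
\]
Then $Y_\beta<Y_\alpha<0<Y_+$. System~\eqref{linear} gives $dY/dv=\Lambda_c(Y-Y_c)$ for $Y<0$, and $dY/dv=\Lambda_+(Y-Y_+)$ for $Y>0$ at cost $\alpha$. The hypothesis $\rho>\beta/\alpha$ says exactly that
\begin{equation}\label{gap}
\Lambda_+>\Lambda_\beta .
\end{equation}

Fix a large $v_0$. For $v\ge v_0$, the stable branch near $O_\beta$ is a graph $Y=\varphi_-(v)$ tending to $Y_\beta$, and $\Gamma$ near $O_\alpha$ is a graph $Y=\varphi_+(v)$ tending to $Y_+$, uniformly in $A$. On the plane $\Sigma=\{x=x^*\}$ we use the coordinates $s=w$ and $y=v-v(P(A))$.

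An \emph{excursion} starts at $v=v_0$ and $Y=\varphi_-(v_0)+d$, with $d>0$. It follows~\eqref{switch} with cost $\beta$ until $w$ first increases through zero, and with cost $\alpha$ afterwards. It ends when it arrives along $\Gamma$ at $\Sigma$.

\begin{lemma}\label{excursion}
There are $D_0>0$, a compact neighborhood $U$ of $(D_0,0,1)$, and numbers $\kappa_0=\kappa_0(A)$ bounded away from $0$ and $\infty$, with the following property. Let $L\to\infty$ and $A\to A_\infty$. For $(D,\zeta,\ell)\in U$, the excursion with
\[
d=De^{-\Lambda_\beta L}/\kappa_0,\qquad \text{initial value } w=\zeta L,\qquad \lambda=\ell Le^{-L}
\]
ends at
\[
s=L\,Z_{L,A}(D,\zeta,\ell),\qquad y=e^{-\Lambda_+L}\,W_{L,A}(D,\zeta,\ell).
\]
In every $C^k(U)$, the functions $W_{L,A}$ are bounded and $Z_{L,A}$ converges to a function $Z$. At $(D_0,0,1)$ we have $Z=0$, $Z_D<0$, and $Z_\ell>0$. If $\zeta<0$ and the final $|s|$ is small, the excursion solves~\eqref{switch} up to a downward zero of $w$ near $\Sigma$, and both zeros of $w$ are transversal.
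\end{lemma}

The proof uses a standard consequence of Gronwall's inequality, applied to the variational equations.
\begin{enumerate}
\item[(G)] Suppose that the right-hand sides of a sequence of differential equations, and all their derivatives in the unknowns and parameters, are bounded and converge in $L^1$ of the independent variable, with the supremum norm in the other variables. Then the solution maps converge in every $C^k$.
\end{enumerate}

\begin{proof}
Put $V=v-L$ and $\bar w=w/L$, so that
\begin{equation}\label{wbar}
\dot{\bar w}=\ell e^V+\frac1L\Bigl(\frac{\dot v}{2\mu_1}-1\Bigr).
\end{equation}

\emph{Step 1: the limit orbit.} We first compute with~\eqref{linear}. On the ascent at cost $\beta$, for bounded $V$, the limit is
\[
Y=Y_\beta+De^{\Lambda_\beta V},\qquad \bar w=\zeta+\frac{\ell e^V-1/2}{\mu_1}.
\]
The cost switches at the point $(Y_1,V_1)$ given by $\ell e^{V_1}=1/2-\mu_1\zeta$ and $Y_1=Y_\beta+De^{\Lambda_\beta V_1}$. If $Y_\alpha<Y_1<0$, the orbit continues at cost $\alpha$ and reaches $Y=0$ at the level $V_2$ given by
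\[
e^{V_2}=e^{V_1}\,(1-Y_1/Y_\alpha)^{-1/\Lambda_\alpha}.
\]
It then descends along $Y=Y_+(1-e^{\Lambda_+(V-V_2)})$. On the descent, the two terms of~\eqref{wbar} contribute $\ell e^{V_2}/\mu_2$ and $-1/(2\mu_1)-1/\mu_2$. The final value of $\bar w$ is therefore
\[
Z=\zeta+\Bigl(\frac1{\mu_1}+\frac1{\mu_2}\Bigr)\bigl(\ell e^{V_2}-1\bigr).
\]
At $\zeta=0$ we have $\ell e^{V_2}=\frac12(1-Y_1/Y_\alpha)^{-1/\Lambda_\alpha}$ and $Y_1=Y_\beta+D(2\ell)^{-\Lambda_\beta}$. Choose $D_0$ so that $Y_1=(1-2^{-\Lambda_\alpha})Y_\alpha$ when $\ell=1$ and $A=A_\infty$. Since $Y_\beta<Y_\alpha<Y_1<0$, we get $D_0>0$, $Z=0$, $Z_D<0$, and $Z_\ell>0$. Take $U$ small.

\emph{Step 2: convergence.} Fix a sufficiently negative $V_0$. On the long ascent $v_0\le v\le L+V_0$, use $v$ as the independent variable. Put $\Delta=Y-\varphi_-(v)$ and $\chi=\log\Delta-\Lambda_\beta V$. Since $\varphi_-$ is itself a solution, (E1) gives
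\[
d\chi/dv=\mathcal R(\Delta,v),\qquad \Delta=e^{\chi+\Lambda_\beta V},
\]
where $\mathcal R$ and all its $\Delta$-derivatives are $O(e^{-\eta v})$. Thus $\chi$ stays bounded and $\Delta$ stays small. The difference $\mathcal R(\Delta,v)-\mathcal R(0,v)$ and all its $\chi$-derivatives are $O(e^{-\eta v+\Lambda_\beta(v-L)})$, whose integral tends to zero. Define
\[
\log\kappa_0=-\Lambda_\beta v_0+\int_{v_0}^\infty\mathcal R(0,v)\,dv .
\]
By (G), the value of $\chi$ at $V=V_0$ tends to $\log D$ in every $C^k$. The variable $\bar w$ follows by quadrature from~\eqref{wbar}. Replacing $\dot v$ by $\mu_1$ changes the integrand and its derivatives by $O((e^V+1/L)e^{-\eta v})$, whose integral also tends to zero.

For $V\ge V_0$ and away from $Y=0$, the vector fields in $(Y,V,\bar w)$ converge smoothly, the travel time is bounded, and the switch is transversal. Across a small fixed interval around $Y=0$, use $Y$ as the independent variable, as (E2) allows. By (E1), (E2), and dominated convergence, (G) applies to the unknowns $(V,\bar w)$.

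The long descent is treated like the ascent, with $\Delta=\varphi_+(v)-Y$ and $\chi=\log\Delta-\Lambda_+V$. At $v=v_0$ it gives $\bar w\to Z$ in every $C^k$, and $\Delta$ equals $e^{-\Lambda_+L}$ times a function bounded in every $C^k$. The last piece along $\Gamma$ takes bounded time. It changes $\bar w$ by $O(1/L)$ in every $C^k$, and it gives $y$ as a smooth function of $\Delta$ that vanishes at $\Delta=0$.

\emph{Step 3: the sign of $w$.} By~\eqref{wdown}, $w$ strictly decreases while $V<-\log(2\ell L)$. Since $(\log L)/L\to0$, on the rest of the excursion $\bar w$ is uniformly close to its value on the limit orbit. That value increases with time, from a negative number through one transversal zero to a positive number. Hence $w$ has exactly one upward zero, followed by at most one downward zero. Near $\Sigma$ we have $\dot w\approx-1$, so this last zero is near $\Sigma$ when the final $|s|$ is small.
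\end{proof}

\subsection*{F. Proof of Theorem~\ref{thm3}(ii)}
\textbf{The fold.} Take $A=A_j$, and let $(s,y)\in\Sigma$ and $\lambda$ be small. Follow the flow with cost $\alpha$ for a short time, forward or backward, until $w=0$. This makes $(s,y)$ coordinates on the surface where the cost switches to $\beta$. From there, follow the flow with cost $\beta$ until it reaches $v=v_0$ next to the stable branch of $O_\beta$. By Lemma~\ref{connect} this takes bounded time, and $w$ stays negative by~\eqref{wdown}.

Let $d(s,y,\lambda)=Y-\varphi_-(v_0)$ and $w_0(s,y,\lambda)=w$ be the values on arrival. They are smooth on a fixed neighborhood of the origin and converge in every $C^k$ as $j\to\infty$. The value $d(0,y):=d(0,y,\lambda)$ does not depend on $\lambda$, and $d_j:=d(0,0)\to0$. For large $j$ we have $d_j>0$. Indeed, the orbit arrives after exactly $\mathcal N(A_\infty)$ crossings. If $d_j\le0$, it would remain in $Y\le\varphi_-(v)$ and never cross again, contrary to Lemma~\ref{connect}.

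Near $P(A)$, where $h\notin\{\alpha,\beta\}$, the orbits of $\mathcal P_c$ are graphs over $u$. At $u=u^*$ they satisfy
\[
\frac{dv}{du}=0,\qquad \frac{d^2v}{du^2}=-\frac{\mu x^*(1-x^*)}{h-c}.
\]
So the orbits of $\mathcal P_\alpha$ and $\mathcal P_\beta$ have exactly quadratic contact along $x=x^*$. The coordinate $s$ is a regular parameter along the former, and $d$ is a regular label of the latter. Therefore
\begin{equation}\label{fold}
d(s,y,\lambda)=d(0,y)+s^2\psi_j(s,y,\lambda),
\end{equation}
where the $\psi_j$ converge smoothly and $\psi_j(0,0,0)\to\psi_\infty\ne0$.

\medskip\noindent
\textbf{Rescaling.} We now rescale as in the theory of homoclinic tangencies~\cite{pt}. Define $L=L_j\to\infty$ by $\kappa_0d_je^{\Lambda_\beta L}=D_0$. By~\eqref{gap},
\[
\nu_j:=e^{-\Lambda_+L}/d_j\longrightarrow0 .
\]
Write $Z_j$ and $W_j$ for the functions of Lemma~\ref{excursion}. With $\lambda=\ell Le^{-L}$, the return map of~\eqref{switch} is
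\[
(s,y)\longmapsto(L\,Z_j,\ d_j\nu_jW_j),\qquad\text{evaluated at}\quad (D,\zeta,\ell)=\Bigl(\frac{D_0\,d}{d_j},\ \frac{w_0}{L},\ \ell\Bigr).
\]
This holds as long as the argument lies in $U$ and the image is small.

We look for a fixed point with $s=0$ and $y=d_j\vartheta$. The equations for $(\vartheta,\ell)$ are $Z_j=0$ and $\vartheta=\nu_jW_j$. They converge in $C^1$ to
\[
Z\bigl(D_0(1+d_y\vartheta),0,\ell\bigr)=0,\qquad \vartheta=0,
\]
where $d_y$ is the limit of $\partial_yd$ at the origin. Since $Z_\ell\neq0$, they have solutions $(\vartheta_j,\ell_j)\to(0,1)$. Put $\delta_j=d_j/L^2$ and
\[
s=\frac{d_j}{L}\,S,\qquad y=d_j\vartheta_j+\frac{d_j^2}{L^2}\sqrt{\nu_j}\;T,\qquad \ell=\ell_j+\delta_ja .
\]
By~\eqref{fold}, the argument $(D,\zeta,\ell)$ differs from its value at the fixed point by
\[
\delta_j\bigl(D_0\psi_\infty S^2+o(1),\ \ w_sS+o(1),\ \ a\bigr),
\]
where $w_s$ is the limit of $\partial_sw_0$ at the origin. Here and below, $o(1)$ holds in every $C^k$ on compact sets of $(S,T,a)$. Let $W_j^0$ be the value of $W_j$ at the fixed point. Taylor's formula gives the return map in the new coordinates:
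\begin{align*}
S'&=Z_j/\delta_j=Z_DD_0\psi_\infty\,S^2+Z_\zeta w_s\,S+Z_\ell\,a+o(1),\\
T'&=\sqrt{\nu_j}\,(W_j-W_j^0)/\delta_j=o(1).
\end{align*}
The coefficients of $S^2$ and $a$ are nonzero. After fixed affine changes of $S$ and $a$, the return maps thus converge in every $C^k$, on compact sets, to
\begin{equation}\label{quad}
(S,T)\longmapsto(S^2+a,\ 0).
\end{equation}

\medskip\noindent
\textbf{Return to the original model.} Fix a large $j$. The returning orbits of~\eqref{switch} with $(S,T,a)\in[-3,3]^3$ form a compact family, and they cross $w=0$ transversally. Transport the coordinates $(S,T)$ along~\eqref{switch} to a section on which $w$ is a small negative constant. Away from $w=0$, system~\eqref{smooth} converges smoothly to~\eqref{switch} as $\varepsilon\to0$. Near $w=0$, use $w$ as the independent variable. Since $C(w/\varepsilon)$ converges boundedly to the step function, (G) applies. So for large $j$, and then small $\varepsilon$, the return map of~\eqref{smooth} is as $C^2$-close to~\eqref{quad} as we wish.

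By~\eqref{params}, system~\eqref{smooth} is the model~\eqref{model} with positive parameters and index $\rho$. The parameter $\theta_3$ is a nonconstant affine function of $a$, and no other parameter depends on $a$. For $a$ near $0$ the return map has a hyperbolic attracting fixed point, which gives the periodic orbit. By Berger's theorem it has a physical SRB measure for a set of $a$ of positive measure. Return times are bounded above and below, and the returning orbits lie in a compact subset of $\Omega$. The suspension of this measure is therefore a physical measure of the flow, with compact support in $\Omega$ and a positive Lyapunov exponent. \qed

\subsection*{G. Proof of the Corollary}
The stated inequality is $\rho>\beta/\alpha$. It is necessary by Theorem~\ref{thm2}, and sufficient for $\rho<1$ by Theorem~\ref{thm3}. For $\rho\ge1$, choose $b$ with $g(x^*)>\beta$. Then choose $\theta_2$ so large that $\Psi<0$ at the equilibrium $E=(x^*,\beta/g(x^*),\beta)$.

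The function $H_\beta$ in~\eqref{Hc} increases with $K$, and at $K=0$ its $v$-derivative has the sign of $g(x^*)r-\beta$. So it has a strict local minimum at $(x^*,\beta/g(x^*))$. Near $E$, the difference $c-\beta$ decays exponentially, and $\dot H_\beta\le\mathrm{const}\cdot(c-\beta)$ because $J\le0$. The total increase of $H_\beta$ is thus $O(c(0)-\beta)$. Hence $E$ is Lyapunov stable, and all nearby trajectories survive. \qed

\end{document}
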